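# Noise and Nonsmoothness Add: The Zeroth-order Complexity of Weakly Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many two-point function evaluations are needed to find an $\epsilon$-stationary point of the Moreau envelope of a stochastic composite problem in $\mathbb R^n$. The expected loss is $L$-Lipschitz and $\rho$-weakly convex, the initial gap is $\Delta$, and the unobserved sample gradients have variance $\sigma^2$. We show that the answer has order
$$\frac{n\rho\Delta}{\epsilon^2}\left(\frac{\sigma^2}{\epsilon^2}+\min\Big\{\frac{L^2}{\epsilon^2},\,n\Big\}\right).$$
The first term is tight up to an absolute constant, and the second up to logarithmic factors. The upper bound interleaves shallow cutting planes with exponential-weights steps. The lower bound applies to all randomized algorithms once $n$ and $L/\epsilon$ exceed polylogarithmic thresholds, and its second term holds even for exact function values.

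## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+r(x),\qquad f(x):=\mathbb E_\xi F(x,\xi),\tag{P}$$
where $f$ is $L$-Lipschitz and $\rho$-weakly convex, and $r$ is a proper closed convex function with a known proximal map. Access to $f$ is through a *two-point oracle*: given $x$ and $x'$, one call draws a fresh $\xi$ and returns $F(x,\xi)$ and $F(x',\xi)$. Following Davis and Drusvyatskiy [5], we seek a point $\bar x$ with $\mathbb E\|\nabla\phi^{1/(2\rho)}(\bar x)\|^2\le\epsilon^2$, where $\phi^{1/(2\rho)}$ is the Moreau envelope.

Let $\bar L^2$ be the mean squared Lipschitz constant of $F(\cdot,\xi)$. The main theorem of Pougkakiotis and Kalogerias [20] gives $O(n^2\rho\Delta\bar L^2\epsilon^{-4})$ calls for the envelope of a smoothed surrogate of (P). Their passage back to (P) uses an additional hypothesis on the output. Earlier bounds were of order $n^2\epsilon^{-4}$ [10] and $n^4\epsilon^{-4}$ [16]. Shamir's estimator [22] (see also [9]) lowers $n^2$ to $n$ in such analyses, so we regard $O(n\rho\Delta\bar L^2\epsilon^{-4})$ as the bound to beat. Xia and Yuan [24] showed that it is optimal, already for smooth $f$, when $\rho\Delta\le\bar L^2$, the dimension is large, and the noise may be as large as $\bar L$. A related lower bound on Euclidean balls appears in [25].

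The constant $\bar L$ combines two separate difficulties: the steepness $L$ of $f$ and the noise level $\sigma$. When $\sigma=0$, the proximal point method combined with the convex solvers of [11, 21] uses $\tilde O(n^2\rho\Delta\epsilon^{-2})$ evaluations. Cutting planes are used for a different stationarity criterion in [6]. The exact-value lower bound in [24], however, has order only $n\epsilon^{-2}$, and the subgradient lower bounds in [12, 13] have order $\epsilon^{-4}$, with no factor $n$.

We determine the separate effect of each parameter. Put
$$\ell:=\log\big(2+n+(L+\sigma)/\epsilon+\rho\Delta/\epsilon^2\big).$$
Under assumptions implied by those of [20], Theorem 3.3 solves (P) itself with
$$O\left(n\Big(1+\frac{\rho\Delta}{\epsilon^2}\Big)\Big(\frac{\sigma^2}{\epsilon^2}+\min\Big\{\frac{L^2}{\epsilon^2},\,n\ell^9\Big\}\Big)\right)\tag{1.1}$$
calls. As $\epsilon\to0$ with $\sigma>0$, the leading term is $n\rho\Delta\sigma^2\epsilon^{-4}$, which contains neither $L$ nor a logarithm. Theorem 4.4 shows that
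$$\Omega\left(\frac{n\rho\Delta}{\epsilon^2}\Big(\frac{\sigma^2}{\epsilon^2}+\frac1\ell\min\Big\{\frac{L^2}{\epsilon^2},\,\frac n\ell\Big\}\Big)\right)\tag{1.2}$$
calls are necessary if $n\gtrsim\ell^2$, $L\gtrsim\epsilon\ell^3$ and $\rho\Delta\gtrsim\epsilon^2$. For example, take $\rho=\Delta=L=1$, $\sigma=\epsilon^{1/2}$ and $n\asymp\epsilon^{-1/2}$. The bound of [20] is $\epsilon^{-5}$, its linear-dimension refinement is $\epsilon^{-9/2}$, and the true complexity is $\Theta(\epsilon^{-7/2})$.

Several ingredients come from earlier work. For the upper bound we use inexact proximal points [7], the near-linearity of convex functions around randomly perturbed points [11], and continuous exponential weights [23]. We also use the observation of Marsden, O'Carroll, Sidford and Zhang [15] that a noisy cut needs to be accurate only in the direction of the minimizer. Cuts alone lose logarithms in the noise term, and we avoid this by mixing them with exponential-weights steps.

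For the lower bound we use zero-chains [3], Bernoulli masking [1], and maxima of linear forms [17]. Recursive chains also occur in [24]. Near-quadratic exact-value lower bounds for *convex* minimization are due to [8, 26], and Lemma 4.2 follows the posterior-mean idea of [26]. The new step is to make an algorithm solve order $\rho\Delta/\epsilon^2$ such convex problems in succession, all in the same coordinates, with a weak convexity constant that does not grow with $L$.

All results concern oracle complexity. Our method uses exact moments of explicitly known truncated Gaussian distributions. These require no oracle calls, and we do not analyze their arithmetic cost.

**Notation.** Norms are Euclidean or operator norms, $\|v\|_\Sigma^2=v^\top\Sigma v$, and $B(x,R)$ is a closed ball. The projection of $y\in\mathbb R$ onto $[-\tau,\tau]$ is $[y]_\tau$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Auxiliary symbols are local to each section.

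**Structure of the article.** Section 2 collects the assumptions and tools. Section 3 presents the method and proves (1.1). Section 4 proves (1.2), and Section 5 concludes. Three supporting proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Stochastic weakly convex functions

A function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex. Its subgradients obey the usual sum and maximum rules, and
$$\langle v-v',x-x'\rangle\ge-\rho\|x-x'\|^2\qquad\text{for }v\in\partial f(x),\ v'\in\partial f(x').\tag{2.1}$$

**Assumption 1.** A point $x_0$ and numbers $L,\rho,\Delta>0$, $\sigma\ge0$ are given such that:

- (A1) $F$ is Borel, locally Lipschitz in $x$, and integrable in $\xi$.
- (A2) $f$ is $L$-Lipschitz and $\rho$-weakly convex.
- (A3) $\mathbb E_\xi\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma^2$ for almost every $x$.
- (A4) $r$ is proper, closed and convex, and $\phi^{1/(2\rho)}(x_0)-\inf\phi\le\Delta$.

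**Remark 1.** Under the hypotheses of [20], dominated convergence gives $\nabla f=\mathbb E\nabla F$ almost everywhere. Hence (A1)–(A3) hold with $L\le\bar L$ and $\sigma\le\bar L$.

### 2.2 Gaussian smoothing

Let $U,V$ be independent standard Gaussian vectors and put $f_\mu(z)=\mathbb Ef(z+\mu U)$. This function is smooth, $L$-Lipschitz and $\rho$-weakly convex. Moreover, $|f_\mu-f|\le L\mu\sqrt n$ and $\nabla f_\mu(z)=\mathbb E\nabla f(z+\mu U)=\mu^{-1}\mathbb E[f(z+\mu U)U]$; see [18, 20].

Given a guess $a$ for the gradient, one oracle call produces
$$Y=\frac{F(z+\mu U,\xi)-F(z+\mu V,\xi)}{\mu}-\langle a,U-V\rangle.$$
From $b$ independent copies we form the clipped estimator
$$\mathcal G(z,a;s,\gamma,b):=a+\frac1b\sum_{j=1}^b[Y_j]_\tau U_j,\qquad\tau=\frac{5s^2}{\gamma}.$$

**Lemma 2.1.** *Suppose $s\ge\sigma+(\mathbb E\|\nabla f(z+\mu U)-a\|^4)^{1/4}$. Then $G=\mathcal G(z,a;s,\gamma,b)$ satisfies*
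$$\|\mathbb EG-\nabla f_\mu(z)\|\le\gamma,\qquad\mathbb E\|G-\nabla f_\mu(z)\|^2\le\gamma^2+9ns^2/b.$$
*For every unit vector $d$ and $0<t\le\gamma$, we also have $\mathbb P(|\langle G-\mathbb EG,d\rangle|>t)\le2e^{-cbt^2/s^2}$.*

*Proof.* We use the Gaussian rotation argument of [19]. For each $\theta$, the vectors $U_\theta=U\sin\theta+V\cos\theta$ and $U'_\theta=U\cos\theta-V\sin\theta$ are independent standard Gaussians. By the theorems of Rademacher and Fubini, almost surely
$$Y=\int_0^{\pi/2}\langle\nabla F(z+\mu U_\theta,\xi)-a,\,U'_\theta\rangle\,d\theta.$$
Let $H(u)$ be the second-moment matrix of $\nabla F(z+\mu u,\xi)-a$. Then $\mathbb E_\xi Y^2\le\frac\pi2\int_0^{\pi/2}\|U'_\theta\|^2_{H(U_\theta)}d\theta$. The integrand has second moment at most $3\mathbb E(\operatorname{tr}H(U))^2\le3s^4$. Thus $\mathbb E_\xi Y^2$ has $L^2$ norm at most $(\pi/2)^2\sqrt3s^2\le5s^2$, and for every $\chi\ge0$,
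$$\mathbb E[Y^2\chi(U)]\le5s^2(\mathbb E\chi(U)^2)^{1/2}.\tag{2.2}$$

We have $\mathbb E[YU]=\nabla f_\mu(z)-a$ and $|Y-[Y]_\tau|\le Y^2/\tau$. The first two claims follow from (2.2) with $\chi=|\langle U,d\rangle|$ and $\chi=\|U\|^2$.

For the last claim, put $X=[Y]_\tau\langle U,d\rangle$. If $|\lambda|\le1/\tau$, then (2.2) gives $\mathbb E[X^2e^{|\lambda X|}]\le Cs^2$. Hence $\log\mathbb Ee^{\lambda(X-\mathbb EX)}\le Cs^2\lambda^2$, and Chernoff's bound applies with $|\lambda|=ct/s^2$. ∎

The next lemma adapts an idea of [11]. It shows that an accurate guess $a$ exists after a small perturbation of the point.

**Lemma 2.2.** *Let $\omega(z)^4=\mathbb E_U\|\nabla f(z+\mu U)-\nabla f_\mu(z)\|^4$. If $z\sim\mathcal N(y,\nu^2I)$, then*
$$\mathbb E\,\omega(z)^4\le128L^3\mu\sqrt n\,\big(L\sqrt n/\nu+2n\rho\big).$$

*Proof.* See Appendix A.1. ∎

### 2.3 Proximal point and the Moreau envelope

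Write $\Psi(x)=\phi^{1/(2\rho)}(x)=\min_w\{\phi(w)+\rho\|w-x\|^2\}$, and let $\hat x$ be the minimizer. By [5], $\nabla\Psi(x)=2\rho(x-\hat x)\in\partial\phi(\hat x)$. Using $\hat x$ as a candidate in the definition of $\Psi(x^+)$ gives, for every $x^+$,
$$\Psi(x^+)\le\Psi(x)-\rho\|x-\hat x\|^2+\rho\|x^+-\hat x\|^2.\tag{2.3}$$

### 2.4 Probabilistic tools

**(F1)** A real log-concave variable $X$ with mean zero and variance one has $\mathbb P(X\ge0)\ge1/e$, density at most one, and $\mathbb P(|X|>t)\le2e^{1-t}$ [14, Section 5]. Consequently $\mathbb P(X>1/10)\ge1/4$, and $\log\mathbb Ee^{\lambda X}\le C\lambda^2$ for $|\lambda|\le1/2$.

**(F2)** Suppose $w$ has density proportional to $e^{-M\|w\|^2/2+\langle b,w\rangle}$ on a convex subset of an affine subspace. Then $\operatorname{Cov}(w)\preceq I/M$ [2]. Applying this for all $b$ gives $\log\mathbb Ee^{\langle v,w-\mathbb Ew\rangle}\le\|v\|^2/(2M)$. By Jensen's inequality, conditioning on an event of probability $p$ moves the mean by at most $\sqrt{2\log(1/p)/M}$.

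**(F3)** Let $A$ be a rotation-invariant random vector in $\mathbb R^D$. Choose vectors $e_1,\dots,e_s$, each as a function of the preceding measurements $\langle A,e_j\rangle$, with $\|e_s\|\le1$. Then $|\langle A,e_s\rangle|$ is stochastically dominated by the norm of the first $\min\{s,D\}$ coordinates of $A$. Indeed, after Gram–Schmidt orthonormalization, the successive measurements have the same joint law as these coordinates.

**(F4)** If $u$ is uniform on the unit sphere of $\mathbb R^m$ and $\Pi$ is a fixed orthogonal projection of rank $s$, then $\mathbb P(\|\Pi u\|>\sqrt{s/m}+t)\le2e^{-cmt^2}$. For $k\le m$, all singular values of a standard Gaussian $k\times m$ matrix lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$. See [4, 27].

## 3 A zeroth-order proximal localization method

Fix $x$ and put $\psi=r+\rho\|\cdot-x\|^2$, so that $\hat x$ minimizes $f+\psi$. The proximal map of $\psi$ is obtained from that of $r$. Our main routine takes a ball $B(o,R)$ containing $\hat x$, with $R\ge\epsilon/(16\rho)$, and locates $\hat x$ to within $R/8$.

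The routine maintains a distribution over candidates. If the gradient separates the candidates strongly, a crude estimate is enough to cut away a constant fraction of the mass. Otherwise the routine takes an exponential-weights step, and the errors of these steps average out.

We describe the routine in units where $\rho=R=1$. That is, we divide lengths by $R$ and function values by $\rho R^2$, which divides $L$ and $\sigma$ by $\rho R$. Choose absolute constants in this order: $C_1$ large, $\beta$ small, $Q_0$ large. Set $Q=Q_0e^\ell$, so that $Q\ge\max\{n,L\}$ in the new units, and put
$$q=\log Q,\quad M=nq,\quad\eta=\beta q^{-4},\quad T=\Big\lceil\frac M{\beta\eta}\Big\rceil,\quad\nu=\lambda=Q^{-3},\quad\mu=Q^{-12},\quad s=2(\sigma+1).$$
Then $q=O(\ell)$ and $T\le Q^2$.

**Algorithm Localize$(o,R)$.** Start from $W_0(w)=e^{-M\|w-o\|^2/2}\,\mathbf 1\{\|w-o\|\le2\}$. For $t=0,\dots,T-1$:

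1. Let $y_t$ and $\Sigma_t$ be the mean and covariance of the density proportional to $W_t$. Draw $z_t\sim\mathcal N(y_t,\nu^2I)$ and set $p_t=(y_t-\mathbf{prox}_{\lambda\psi}(y_t))/\lambda$.
2. Set $a=0$ and $D=L$. While $D>\sigma+1$, replace $a$ by $\mathcal G(z_t,a;2D,D/4,\lceil C_1nq\rceil)$ and then halve $D$.
3. Draw $\theta_t=q^2$ with probability $q^{-2}$, and $\theta_t=q^3$ otherwise. Compute $\tilde g_t=p_t+\mathcal G(z_t,a;s,\theta_t/2,\lceil C_1qs^2/\theta_t^2\rceil)$.
4. If $\|\tilde g_t\|_{\Sigma_t}\ge40\theta_t$, make a *cut*:
$$W_{t+1}(w)=W_t(w)\,\mathbf 1\{\langle\tilde g_t,w-y_t\rangle\le4\theta_t\}.$$
Otherwise compute $g_t=p_t+\mathcal G(z_t,a;s,\beta,\lceil ns^2/(\beta^2T)\rceil)$ from fresh samples and make a *tilt*:
$$W_{t+1}(w)=W_t(w)\,e^{\eta\langle g_t,y_t-w\rangle}.$$

Return a uniformly chosen $y_t$. If the value $q^2$ is drawn more than $8T/q^2$ times, abort at once and return $o$.

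The outer method is stated in the original units.

**Algorithm Z-ProxLoc.** Put $K=\lceil8\rho\Delta/\epsilon^2\rceil$ and $R_j=2^j\epsilon/(16\rho)$. Let $j_*$ be the least $j$ with $R_j\ge L/(2\rho)$. For $k=0,\dots,K-1$:

1. Take $x=x_k$ in the definition of $\psi$, and set $o=\arg\min\psi$.
2. For $j=j_*,\dots,1$, run Localize$(o,R_j)$ independently $\lceil C_1j\rceil$ times. If some output is within $R_j/4$ of more than half of the outputs, make it the new $o$.
3. Set $x_{k+1}=o$.

Return $\bar x$ chosen uniformly from $x_0,\dots,x_{K-1}$.

### 3.1 Convergence analysis

In the units of Localize, put $v_t=p_t+\nabla f_\mu(z_t)$ and $d_t=\|y_t-\hat x\|$. If $\hat x\in B(o,1)$, then $d_t\le3$.

**Lemma 3.1.** *If $\hat x\in B(o,1)$ and $\|z_t-y_t\|\le Q^{-2}$, then $\langle v_t,y_t-\hat x\rangle\ge d_t^2/2-\beta$ and $\|v_t\|\le Q^4/2$.*

*Proof.* See Appendix A.2. ∎

**Lemma 3.2.** *In the original units, Localize$(o,R)$ makes $O(n\sigma^2/(\rho R)^2+n^2\ell^7)$ calls and returns a point of $B(o,2R)$. If $\hat x\in B(o,R)$, this point lies in $B(\hat x,R/8)$ with probability at least $3/4$.*

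*Proof.* We work with $\rho=R=1$. Every $y_t$ lies in $B(o,2)$.

*Cost.* We have $T=O(nq^5)$. Step 2 uses $O(Tnq^2)$ calls in total. By the abort rule, step 3 uses $O(T+Ts^2q^{-5})$ calls. Step 4 uses $O(T+ns^2)$. The sum is $O(n\sigma^2+n^2q^7)$. By Markov's inequality the routine aborts with probability at most $1/8$. From now on we analyze it without the abort rule.

*Good iterations.* Call iteration $t$ *good* if both of the following hold:

- (i) $\|z_t-y_t\|\le Q^{-2}$, $\omega(z_t)\le1$, and step 2 ends with $\|a-\nabla f_\mu(z_t)\|\le\sigma+1$.
- (ii) The component of $\tilde g_t-v_t$ along each coordinate axis, and along $y_t-\hat x$, has magnitude at most $\theta_t$.

Each of the first two requirements in (i) fails with probability at most $Q^{-3}$, by Gaussian concentration and Lemma 2.2. Suppose they hold. If $\|a-\nabla f_\mu(z_t)\|\le D$ before a pass of step 2, then Lemma 2.1 applies with scale $2D\ge\sigma+1+D$. The bias is at most $D/4$. With probability at least $1-Q^{-4}$, every coordinate deviates from its mean by at most $D/(4\sqrt n)$, so the new error is at most $D/2$. There are at most $2q$ passes.

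Given (i), Lemma 2.1 applies with scale $s$ in steps 3 and 4. For either value of $\theta_t$, (ii) then fails with probability at most $Q^{-3}$. Thus all iterations are good with probability at least $1-4/Q$.

In a good iteration, $\|\tilde g_t-v_t\|\le\sqrt n\,\theta_t$. By (F2) and Lemma 3.1,
$$\|\tilde g_t-v_t\|_{\Sigma_t}\le\theta_t,\qquad\|\tilde g_t\|\le Q^4.\tag{3.1}$$
For $w\in B(\hat x,Q^{-4})$ it follows that $\langle\tilde g_t,w-y_t\rangle\le\beta+3\theta_t+1\le4\theta_t$. Good cuts therefore retain this ball.

*The potential.* As long as all earlier iterations are good, define
$$\Phi_t=\log\int W_t-\log W_t(\hat x).$$
We have $\Phi_0\le\log\operatorname{vol}B(0,2)+M/2$. On the retained ball, $\log W_t$ equals $-M\|w\|^2/2$ plus an affine function. Jensen's inequality on that ball gives $\Phi_t\ge\log\operatorname{vol}B(0,Q^{-4})-M/2$. Hence
$$\Phi_0-\Phi_t\le6M.\tag{3.2}$$
Put $\Xi_t=\Phi_{t+1}-\Phi_t+\eta d_t^2/2$ if iterations $0,\dots,t$ are all good, and $\Xi_t=0$ otherwise.

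A good cut removes at least a quarter of the mass, by (F1). It gives $\Xi_t\le-1/4+9\eta/2\le-1/8$.

In a good tilt, (3.1) gives $\|v_t\|_{\Sigma_t}\le41\theta_t\le41q^3$, so $2\eta\|v_t\|_{\Sigma_t}\le1/2$. Split $g_t=v_t+(g_t-v_t)$. The Cauchy–Schwarz inequality, (F1) and (F2) yield
$$\Phi_{t+1}-\Phi_t\le C\eta^2\|v_t\|_{\Sigma_t}^2+\frac{\eta^2}M\|g_t-v_t\|^2-\eta\langle g_t,y_t-\hat x\rangle.$$
By Lemma 2.1, $g_t$ has bias at most $\beta$ and mean squared error at most $10\beta^2T\le20\beta M/\eta$. Averaging over $g_t$ and using Lemma 3.1,
$$\mathbb E_{g_t}\Xi_t\le C\eta^2\|v_t\|_{\Sigma_t}^2+24\beta\eta.\tag{3.3}$$

Now condition on the history through step 2 of iteration $t$, assuming (i) and that all earlier iterations are good. This fixes $v_t$ and $\Sigma_t$. There are two cases.

- If $\|v_t\|_{\Sigma_t}\le41q^2$, the first term in (3.3) is at most $C\beta\eta$.
- Otherwise, $\theta_t=q^2$ together with (ii) forces a cut. A good cut thus has probability at least $q^{-2}/2$ and contributes at most $-q^{-2}/16$ to $\mathbb E\Xi_t$. In any good tilt, the first term in (3.3) is at most $C\beta^2q^{-2}$. For small $\beta$, the cut offsets this term.

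In both cases $\mathbb E\Xi_t\le C\beta\eta$. Sum over $t$, and use (3.2), $M\le\beta\eta T$ and $d_t\le3$:
$$\frac1T\sum_{t<T}\mathbb Ed_t^2\le C\beta+\frac{36}Q\le\frac1{512}.$$
The selected point is therefore farther than $1/8$ from $\hat x$ with probability at most $1/8$. Adding the abort probability completes the proof. ∎

**Theorem 3.3.** *Let Assumption 1 hold and let $0<\epsilon\le L$. A point $\bar x$ with*
$$\mathbb E\|\nabla\phi^{1/(2\rho)}(\bar x)\|^2\le\epsilon^2$$
*can be computed with at most*
$$Cn\Big(1+\frac{\rho\Delta}{\epsilon^2}\Big)\Big(\frac{\sigma^2}{\epsilon^2}+\min\Big\{\frac{L^2}{\epsilon^2},\,n\ell^9\Big\}\Big)$$
*two-point calls.*

*Proof.* We give one method for each entry of the minimum.

*The entry $n\ell^9$.* Consider iteration $k$ of Z-ProxLoc. Some element of $\partial\psi(\hat x_k)$ has norm at most $L$, and $\psi$ is $2\rho$-strongly convex. So initially $\|o-\hat x_k\|\le L/(2\rho)\le R_{j_*}$.

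Suppose stage $j$ starts with $\|o-\hat x_k\|\le R_j$. By Lemma 3.2 and Hoeffding's inequality, more than half of the outputs lie in $B(\hat x_k,R_j/8)$, except with probability $8^{-j}$. In that case a new center is chosen. Since any two majorities intersect, it is within $3R_j/8\le R_{j-1}$ of $\hat x_k$.

Stage $i$ always moves the center by at most $2R_i$. If the first failure occurs at stage $j$, the final error is therefore at most $5R_j$. Thus
$$\mathbb E\|x_{k+1}-\hat x_k\|^2\le R_0^2+25\sum_{j\ge1}8^{-j}R_j^2=26R_0^2.$$
Summing (2.3) gives $\mathbb E\|\nabla\Psi(\bar x)\|^2\le4\rho\Delta/K+104\rho^2R_0^2\le\epsilon^2$. Each outer iteration costs
$$C\sum_{j=1}^{j_*}j\big(4^{-j}n\sigma^2/\epsilon^2+n^2\ell^7\big)=O(n\sigma^2/\epsilon^2+n^2\ell^9).$$

*The entry $L^2/\epsilon^2$.* Here we follow the argument of [5, 20], using Lemma 2.1. Set
$$\gamma=\epsilon/7,\qquad\mu=\frac{\gamma^2}{\rho L\sqrt n},\qquad\mathcal V=28n(L+\sigma)^2,\qquad\alpha=\frac{\gamma^2}{\rho\mathcal V},$$
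and iterate $x_{t+1}=\mathbf{prox}_{\alpha r}(x_t-\alpha G_t)$ with $G_t=\mathcal G(x_t,0;L+\sigma,\gamma,1)$.

Let $\Psi_\mu$ and $\tilde x_t$ be the envelope and proximal point for $f_\mu+r$, and put $D=x_t-\tilde x_t$. Optimality gives $\tilde x_t=\mathbf{prox}_{\alpha r}(\tilde x_t+2\alpha\rho D-\alpha\nabla f_\mu(\tilde x_t))$. Nonexpansiveness, (2.1) and Lemma 2.1 give, conditionally on $x_t$,
$$\begin{aligned}\mathbb E\|x_{t+1}-\tilde x_t\|^2&\le\mathbb E\|(1-2\alpha\rho)D-\alpha(G_t-\nabla f_\mu(\tilde x_t))\|^2\\&\le(1-2\alpha\rho)\|D\|^2+2\alpha\gamma\|D\|+\alpha^2\mathcal V\\&\le(1-\alpha\rho)\|D\|^2+2\alpha\gamma^2/\rho.\end{aligned}$$
By (2.3), $\mathbb E\Psi_\mu(x_{t+1})\le\Psi_\mu(x_t)-\frac\alpha4\|\nabla\Psi_\mu(x_t)\|^2+2\alpha\gamma^2$. Run $\lceil(\Delta+2\gamma^2/\rho)/(\alpha\gamma^2)\rceil$ steps, which is within the claimed budget. A uniformly chosen iterate then satisfies $\mathbb E\|\nabla\Psi_\mu\|^2\le12\gamma^2$.

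The two proximal objectives are $\rho$-strongly convex and differ by at most $\gamma^2/\rho$. Adding their quadratic growth inequalities gives $\rho\|\hat x_t-\tilde x_t\|^2\le2\gamma^2/\rho$. Hence $\|\nabla\Psi-\nabla\Psi_\mu\|^2\le8\gamma^2$, and $\mathbb E\|\nabla\Psi\|^2\le40\gamma^2\le\epsilon^2$. ∎

## 4 A matching lower bound

We first build a smooth function whose stationary points can be reached only by discovering a sequence of hidden unit vectors, called *keys*. We then make many of these keys expensive to discover, either through noise or through nonsmoothness. Throughout, $r=0$ and $x_0=0$.

### 4.1 A chain that reuses coordinates

Fix $J\ge1$ and write points of $\mathbb R^n$ as $(x,z)$. The vector $x$ has one block of dimension $\lfloor n/3\rfloor$ at level $0$, and two blocks of dimension $\lfloor n/(6J)\rfloor$ at each level $1,\dots,J$. The remaining coordinates form $z\in\mathbb R^m$, where $m\ge n/3$. Blocks at level $j$ have radius $A_j=2^j/(j+1)^2$. Let $X$ be the product of the centered balls with these radii.

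Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and zero on $[4,\infty)$, and put $w(v)=\chi(\|v\|^2)v$. A key $u$ in a level-$j$ block $x^b$ has *correlation*
$$y(x)=\langle u,w(x^b/A_j)\rangle\in[-2,2].$$
Fix smooth nondecreasing functions $S,P:\mathbb R\to[0,1]$ such that
$$S=0\text{ on }(-\infty,\tfrac12],\quad S=1\text{ on }[\tfrac34,\infty),\quad P=0\text{ on }(-\infty,\tfrac14],\quad P'\ge1\text{ on }[\tfrac12,\tfrac34].$$
We call $S(y)$ and $P(y)$ the *gates* of the key.

A chain of depth $0$ has one key, a *leaf*, in the level-$0$ block. Its function is $g=-(2+y)$.

A chain of depth $j$ is built from two chains $g_0,g_1$ of depth $j-1$, which have separate keys but use the same blocks. For $a\in\{0,1\}$, let $K_a$ be the $S$-gate of the last key of $g_a$. Add one new key in each level-$j$ block, with correlations $t_0,t_1$, and set
$$\begin{aligned}\tilde g_a&=g_a-A_jK_a(2+t_a),\\ g&=(1-S(t_0))\,\tilde g_0+S(t_0)\,(\tilde g_1-D_j)-A_jP(t_0).\end{aligned}\tag{4.1}$$
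Here $D_j=B_{j-1}+4A_j$, where $B_0=4$ and $B_j=2B_{j-1}+9A_j$. The keys are ordered as follows: those of $g_0$, the first new key, those of $g_1$, the second new key.

From now on $g$ has depth $J$. It has $M=3\cdot2^J-2$ keys $u_1,\dots,u_M$, with correlations $y_1,\dots,y_M$.

**Lemma 4.1.** *For every choice of keys, the following hold.*

*(a) $-10\cdot2^J\le g\le0$, $\|\nabla g\|\le CJ^3$ and $\|\nabla^2g\|\le C$.*

*(b) If $x\in X$ and $S(y_M(x))<1$, there is a feasible direction $d$ for $X$ at $x$ with $\|d\|\le2$ and $\langle\nabla g(x),d\rangle\le-1/4$.*

*(c) $g=\Gamma-\sum_i\alpha_iy_i$, where $\Gamma$ and the $\alpha_i$ are fixed polynomials in the gates. For $i\ge2$, $\alpha_i$ has the factor $S(y_{i-1})$. The coefficients of the leaves are nonnegative and sum to one for all gate values in $[0,1]$, and $\sum_{i\text{ leaf}}(\|\nabla\alpha_i\|+\|\nabla^2\alpha_i\|)\le C$.*

*Proof.* See Appendix A.3. ∎

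### 4.2 Exact values of a random maximum

**Lemma 4.2.** *Let $a_1,\dots,a_k$ be independent standard Gaussian vectors. Suppose $z_1,\dots,z_s$ are chosen adaptively, and $Y_t=\max_l\langle a_l,z_t\rangle$ is observed after each choice. For every $\theta>0$,*
$$\mathbb P\big(Y_t<-\theta\|z_t\|\text{ for some }t\le s\big)\le\frac{10\sqrt{s\log(2k)}}{k\theta}.$$

*Proof.* Fix the internal randomness of the procedure. Also reveal the smallest maximizing index $I_t$. Let $\mathcal F_t$ be the resulting history, and put $m_{l,t}=\mathbb E[a_l\mid\mathcal F_t]$ and $\delta_{l,t}=m_{l,t}-m_{l,t-1}$.

*Total squared displacement.* Let $A=(a_1,\dots,a_k)$, and let $e$ be the unit vector along $\mathbb E[A\mid\mathcal F_s]$, viewed as a function of the transcript. Then $\sum_l\mathbb E\|m_{l,s}\|^2\le\mathbb E\langle A,e\rangle^2$.

For each fixed sequence $\iota\in\{1,\dots,k\}^s$, run the procedure with answers $(\iota_t,\langle a_{\iota_t},z_t\rangle)$, and let $e^\iota$ be the resulting vector. By (F3), $\langle A,e^\iota\rangle^2$ is stochastically dominated by $\chi^2_{s+1}$. The actual run is one of these $k^s$ runs, and $\mathbb E\exp(\chi^2_{s+1}/4)=2^{(s+1)/2}$. Martingale orthogonality therefore gives
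$$\sum_{l,t}\mathbb E\|\delta_{l,t}\|^2=\sum_l\mathbb E\|m_{l,s}\|^2\le4\log\big(k^s2^{(s+1)/2}\big)\le4s\log(2k).\tag{4.2}$$

*Indices that do not attain the maximum.* Observing $(I_t,Y_t)$ conditions $a_{I_t}$ on $\langle a_{I_t},z_t\rangle=Y_t$. It conditions every other $a_l$ on $\langle a_l,z_t\rangle<Y_t$, with a weak inequality if $l>I_t$. By induction, the $a_l$ are independent given $\mathcal F_t$, and their laws have the form in (F2) with curvature parameter one.

For $l\ne I_t$, let $p_l$ be the probability of its new constraint under its law at time $t-1$. This is almost surely positive. Applying (F2) to the constraint and to its complement gives
$$\|\delta_{l,t}\|\le\min\Big\{\sqrt{2\log\tfrac1{p_l}},\ \tfrac{1-p_l}{p_l}\sqrt{2\log\tfrac1{1-p_l}}\Big\}\le3\sqrt{\log(2k)}\,\Big(\log\tfrac1{p_l}+\tfrac1k\Big).$$
For the last inequality, use the first entry if $p_l\le1/2$. Otherwise use the second, together with $1-p_l\le\log(1/p_l)$ and the monotonicity of $v\sqrt{\log(1/v)}$ on $(0,1/2]$.

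Order outcomes lexicographically by $(Y_t,-I_t)$. The product $\prod_{l\ne I_t}p_l$ is at least the conditional distribution function of the outcome, evaluated at the observed outcome. So this product is stochastically at least uniform on $[0,1]$. Consequently $\Lambda=\sum_{l\ne I_t}\log(1/p_l)$ satisfies $\mathbb E(\Lambda+1)^2\le5$, and
$$\mathbb E\Big(\sum_{l\ne I_t}\|\delta_{l,t}\|\Big)^2\le45\log(2k).\tag{4.3}$$

*Conclusion.* Bound the increment of index $I_t$ by (4.2) and the others by (4.3):
$$\mathbb E\Big\|\sum_lm_{l,s}\Big\|^2=\sum_t\mathbb E\Big\|\sum_l\delta_{l,t}\Big\|^2\le98s\log(2k).$$
Let $\hat z=z_t/\|z_t\|$ for the first $t$ with $Y_t<-\theta\|z_t\|$, and $\hat z=0$ if there is no such $t$. Since $\hat z$ is $\mathcal F_s$-measurable,
$$k\theta\,\mathbb P(\hat z\ne0)\le-\mathbb E\Big\langle\sum_la_l,\hat z\Big\rangle=-\mathbb E\Big\langle\sum_lm_{l,s},\hat z\Big\rangle\le10\sqrt{s\log(2k)}.\qquad∎$$

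### 4.3 The hard instances

Let $\mathcal H$ index the leaves that occur as the second leaf of a depth-one chain. Then $|\mathcal H|=2^{J-1}$, and the keys $u_{i-1}$, $i\in\mathcal H$, all lie in the same block. For a large absolute constant $C_2$, put
$$h=\sum_{i\in\mathcal H}\alpha_iy_i,\qquad\bar g=g+h+C_2J^3\operatorname{dist}(\cdot,X).$$
By Lemma 4.1(c), $|h|\le2$ and $\|\nabla h\|,\|\nabla^2h\|\le C$. The keys indexed by $\mathcal H$ enter $\bar g$ only through their gates, so an algorithm must learn them from $h$.

The *noisy instance* rarely shows $h$:
$$F((x,z),\xi)=\bar g(x)-\frac\xi p\,h(x),\qquad\xi\sim\operatorname{Bernoulli}(p).\tag{4.4}$$

The *noiseless instance* covers $h$ by a maximum. Put $R=512$. For $i\in\mathcal H$, let $N_i(z)=\sqrt{k/m}\,\max_{l\le k}\langle a_{i,l},z\rangle$, with $a_{i,l}\in\mathbb R^m$. Set $F=f$, where
$$f(x,z)=\bar g(x)+\max\Big\{-h(x),\ \ \frac{\|z\|}R-4,\ \ \max_{i\in\mathcal H}\big[N_i(z)+8S\big(y_{i-1}(x)+\tfrac14\big)-4\big]\Big\}.\tag{4.5}$$
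We call the bracket with index $i$ the $i$-th *guard*. The steep functions $N_i$ are convex and are only shifted by smooth terms. Their slopes therefore do not affect the weak convexity constant.

Call (4.5) *admissible* if:

- the keys $u_{i-1}$, $i\in\mathcal H$, have pairwise inner products at most $1/32$;
- every $N_i$ is $2\sqrt k$-Lipschitz;
- there are unit vectors $e_i$ with $N_i(e_i)\le-1/2$ and $N_l(e_i)\le1/R$ for all $l\ne i$.

Every instance (4.4) is called admissible.

**Lemma 4.3.** *There are absolute constants $\rho_0\ge1$ and $c_0>0$ such that, for every admissible instance, $f$ is $\rho_0$-weakly convex, $f(0)-\inf f\le C2^J$, and*
$$\|\nabla f^{1/(2\rho_0)}(x,z)\|\le c_0\quad\Longrightarrow\quad y_M(x)>1/4.\tag{4.6}$$
*In (4.4), $f$ is $CJ^3$-Lipschitz and the gradient variance is at most $C/p$. In (4.5), $f$ is $C(J^3+\sqrt k)$-Lipschitz.*

*Proof.* Each piece of the maximum in (4.5) is a convex function plus a function with Hessian bounded by $C$. The maximum is at least $-2$ everywhere and equals $0$ at the origin. With Lemma 4.1, this proves everything except (4.6).

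We first show that a subgradient $(v_x,v_z)$ of norm at most $c_0$ at $(x,z)$ forces $y_M(x)>1/2$. In (4.5), represent the subgradient by the maximum rule, and let $\vartheta$ be the total weight of the pieces other than $-h$. In (4.4), put $\vartheta=0$. For some $\nu\in\partial\operatorname{dist}(\cdot,X)(x)$,
$$\|v_x-\nabla g(x)-C_2J^3\nu\|\le C\vartheta.\tag{4.7}$$
Outside $X$ we have $\|\nu\|=1$, which contradicts (4.7) when $C_2$ is large. Hence $x\in X$, and $\nu$ is normal to $X$.

Next we bound $\vartheta$ in (4.5). Let $\mathcal A=\{i\in\mathcal H:y_{i-1}(x)>1/4\}$. Then
$$|\mathcal A|^2/16\le\Big\|\sum_{i\in\mathcal A}u_{i-1}\Big\|^2\le|\mathcal A|+|\mathcal A|^2/32,$$
so $|\mathcal A|\le32$. The point $z^*=16\sum_{i\in\mathcal A}e_i$ has norm at most $R$. By sublinearity, $N_i(z^*)\le-7$ for $i\in\mathcal A$, and $N_i(z^*)\le1$ for $i\notin\mathcal A$. So every piece other than $-h$ is at most $-3$ at $(x,z^*)$.

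Let $V\ge-2$ be the value of the maximum at $(x,z)$. Convexity in $z$ gives $\langle v_z,z-z^*\rangle\ge\vartheta(V+3)$. Also $\|z-z^*\|\le R(V+5)\le3R(V+3)$. Hence $\vartheta\le3Rc_0$.

If $y_M(x)\le1/2$, test (4.7) against the direction from Lemma 4.1(b). This gives $-2c_0\le\langle v_x,d\rangle\le-1/4+Cc_0$, which is false for small $c_0$. Thus $y_M(x)>1/2$.

Under the hypothesis of (4.6), the proximal point is within distance $c_0/2$ and has a subgradient of norm at most $c_0$. Since $y_M$ is $C$-Lipschitz, (4.6) follows for small $c_0$. ∎

**Theorem 4.4.** *There are absolute constants $c,C>0$ with the following property. Suppose $\rho\Delta\ge C\epsilon^2$, $L\ge C\epsilon\ell^3$ and $n\ge C\ell^2$. Suppose a randomized algorithm makes at most $N$ two-point calls and achieves $\mathbb E\|\nabla\phi^{1/(2\rho)}(\bar x)\|^2\le\epsilon^2$ on every instance satisfying Assumption 1 with $r=0$. Then*
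$$N\ge c\,\frac{n\rho\Delta}{\epsilon^2}\Big(\frac{\sigma^2}{\epsilon^2}+\frac1\ell\min\Big\{\frac{L^2}{\epsilon^2},\,\frac n\ell\Big\}\Big).$$
*The second term is necessary even if the oracle returns exact values of $f$.*

*Proof.* It suffices to prove each term separately. We use (4.4) for the first and (4.5) for the second. The first needs proof only when $\sigma/\epsilon$ exceeds a large constant, since otherwise the second dominates it.

*Parameters.* Put $\eta=2\epsilon/c_0$. Multiply lengths by $\eta\rho_0/\rho$ and values by $\eta^2\rho_0/\rho$. This multiplies gradients by $\eta$ and changes the weak convexity constant to $\rho$. For a large absolute constant $C_3$, take the largest $J$ with $C_32^J\le\rho\Delta/\epsilon^2$, and set
$$k=\big\lfloor C_3^{-1}\min\{L^2/\epsilon^2,\,n/\ell\}\big\rfloor\ge1.$$
For (4.4), put $p=C_3\epsilon^2/\sigma^2$ and $s=\lfloor n/1000\rfloor$. For (4.5), put $p=1$ and $s=\lfloor C_3^{-1}nk/\log(2k)\rfloor$. By Lemma 4.3, admissible instances satisfy Assumption 1 after scaling. We continue in the unscaled coordinates.

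Treat each call as two successive queries, and the output as one further query. There are then at most $N'=2N+1$ queries. Both terms of the theorem follow if we refute
$$N'\le\frac{s|\mathcal H|}{16p}.\tag{4.8}$$
Assume (4.8). By Markov's inequality and (4.6), on each admissible instance the last query has $y_M>1/4$ with probability at least $3/4$.

*Random instances.* Draw the keys uniformly from their spheres and the $a_{i,l}$ as standard Gaussians, all independently. Let $\mathcal D_i$ consist of $u_i$ and, if there is an $i$-th guard, its vectors. At a point independent of $\mathcal D_i$, (F4) and the Gaussian tail bound give
$$\mathbb P\big(y_i>1/4\ \text{ or }\ N_i(z)>\|z\|/R\big)\le\delta:=C\big(e^{-cn/J}+ke^{-cn/k}\big).\tag{4.9}$$
Here and below, conditions on nonexistent guards are omitted.

By (F4), the matrix with rows $a_{i,l}$ has all singular values in $[\sqrt m/2,2\sqrt m]$, except with probability $\delta$. In that case $N_i$ is $2\sqrt k$-Lipschitz. Also, the system $\langle a_{i,l},z\rangle=-1$, $l\le k$, has a solution of norm at most $2\sqrt{k/m}$. Normalizing the least-norm solution gives $e_i$, which is independent of the other guards. Applying (4.9) to the $e_i$ and (F4) to pairs of keys, we see that admissibility fails with probability at most $CM^2\delta$.

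Now $J\le2\ell$ and $N',M,k\le e^{5\ell}$. Our choices therefore ensure $C(N'+M)M\delta\le1/8$. In particular, the last query has $y_M>1/4$ with probability at least $\frac34\cdot\frac78>\frac12$.

*An idealized run.* Keep a stage counter $i$, initially $1$. A point *ends stage $i$* if $y_i>1/4$, or if there is an $i$-th guard and
$$N_i(z)<-\|z\|/(3R).\tag{4.10}$$
When a query arrives, increase the counter for as long as the query ends the current stage. If the resulting stage is $i\le M$, answer by (4.4) or (4.5) with the gates of $u_i,\dots,u_M$ set to zero and the guards with index greater than $i$ deleted. In stage $M+1$, answer truthfully.

By Lemma 4.1(c), answers in stage $i$ involve only $\mathcal D_1,\dots,\mathcal D_i$. So the run does not use $\mathcal D_l$ before the counter reaches $l$.

An *accident* occurs if a query answered in stage $i$ has $y_l>1/4$ or $N_l(z)>\|z\|/R$ for some $l>i$. By (4.9), the probability of an accident is at most $N'M\delta\le1/8$. Without accidents, the zeroed gates do vanish, and every deleted guard is at most $\|z\|/R-4$. The idealized and actual runs then coincide. Moreover, the last query can then have $y_M>1/4$ only if all $M$ stages have ended.

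*Each stage in $\mathcal H$ is expensive.* In (4.4), call an answer *informative* if $\xi=1$. In (4.5), call every answer informative. For $i\in\mathcal H$, let $E_i$ be the event that stage $i$ ends after fewer than $s$ informative answers in that stage. We claim that $\mathbb P(E_i)\le1/16$. Condition on $\mathcal D_1,\dots,\mathcal D_{i-1}$, the algorithm's randomness and all samples $\xi$. This fixes the run up to the start of stage $i$.

In (4.4), each informative answer reveals at most one linear measurement of $u_i$, and the other answers reveal nothing about it. Consider the auxiliary run that never leaves stage $i$. By (F3), (F4) and $\|w\|\le2$, a query chosen after fewer than $s$ measurements has $y_i>1/4$ with probability at most $2e^{-cn}$. Hence $\mathbb P(E_i)\le2N'e^{-cn}\le1/16$.

In (4.5), an answer in stage $i$ can involve $u_i$ only through the piece $-h$, and only if $\alpha_i\ne0$. In that case $y_{i-1}>1/2$, so the $i$-th guard equals $N_i(z)+4$. The query does not satisfy (4.10), and therefore
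$$\max\Big\{N_i(z)+4,\ \frac{\|z\|}R-4\Big\}\ge\max\Big\{4-\frac{\|z\|}{3R},\ \frac{\|z\|}R-4\Big\}\ge2\ge-h.$$
Thus $-h$ can be dropped whenever $\alpha_i\ne0$. The answers then depend on $\mathcal D_i$ only through the value $N_i(z)$.

Continue answering in this way for $s$ queries, without leaving stage $i$. This auxiliary run is independent of $u_i$, and it agrees with the idealized run up to the query that ends the stage. By (F4) and Lemma 4.2 with $\theta=\sqrt{m/k}/(3R)$,
$$\mathbb P(E_i)\le2se^{-cn}+30R\sqrt{\frac{s\log(2k)}{km}}\le\frac1{16}.$$

*Counting.* By Markov's inequality, more than half of the events $E_i$ occur with probability at most $1/8$. Otherwise, ending all stages requires at least $s|\mathcal H|/2$ informative answers. Their expected number is at most $pN'$, so by (4.8) this has probability at most $1/8$. Including accidents, the last query has $y_M>1/4$ with probability at most $3/8$. This contradicts the bound $1/2$ obtained above. ∎

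**Remark 2.** Under the hypotheses of Theorem 4.4, the complexity is $\Theta(n\rho\Delta\sigma^2\epsilon^{-4})$, with absolute constants, whenever $\sigma^2\ge\min\{L^2,n\ell^9\epsilon^2\}$. With exact values it is $\tilde\Theta(\rho\Delta\min\{nL^2\epsilon^{-4},n^2\epsilon^{-2}\})$. Our lower bound on the noise term uses the limit of two evaluations per sample, whereas the bound in [24] permits sample reuse.

## 5 Conclusions

For weakly convex stochastic composite problems with a two-point oracle, the costs of noise and nonsmoothness add. Noise costs order $n\rho\Delta\sigma^2\epsilon^{-4}$, however steep the objective is. Nonsmoothness costs $n\rho\Delta\epsilon^{-2}\min\{L^2\epsilon^{-2},n\}$ up to logarithms, even without noise. Three questions remain: the exact logarithmic factors in the second term, the complexity below the polylogarithmic thresholds of Theorem 4.4, and whether a method with inexpensive iterations attains the same bound.

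## A Appendix

### A.1 Proof of Lemma 2.2

Suppose first that $f$ is smooth with bounded Hessian. Since $\nabla^2f\succeq-\rho I$, we have $\|\nabla^2f\|\le\operatorname{tr}\nabla^2f+2n\rho$. For any fixed $e$, Gaussian integration by parts gives $\mathbb E\operatorname{tr}\nabla^2f(z+e)\le L\sqrt n/\nu$. Conditioning on $U$ and integrating along the segment from $z$ to $z+\mu U$ yields
$$\mathbb E\|\nabla f(z+\mu U)-\nabla f(z)\|\le\mu\sqrt n\,(L\sqrt n/\nu+2n\rho).$$
Mollification and dominated convergence extend this to every $f$ satisfying (A2). The norm on the left is at most $2L$, so its fourth moment is at most $8L^3$ times the right side. Centering at the conditional mean $\nabla f_\mu(z)$ in place of $\nabla f(z)$ costs at most a factor $16$. ∎

### A.2 Proof of Lemma 3.1

Choose $p^*\in\partial\psi(\hat x)$ with $-p^*\in\partial f(\hat x)$, so that $\|p^*\|\le L$. Put $y'=y_t-\lambda p_t$. Then $p_t\in\partial\psi(y')$, and $2$-strong convexity gives
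$$\langle p_t-p^*,y_t-\hat x\rangle\ge2\|y'-\hat x\|^2+\tfrac\lambda2(\|p_t\|^2-L^2)\ge\tfrac74d_t^2-\tfrac\lambda2L^2.$$
The last step uses $d_t^2\le\frac87\|y'-\hat x\|^2+8\lambda^2\|p_t\|^2$ and $\lambda\le1/28$.

Let $e=z_t+\mu U-y_t$, so that $\mathbb E\|e\|^2\le4Q^{-4}$. By (2.1),
$$\langle\nabla f(y_t+e)+p^*,y_t-\hat x\rangle\ge-\tfrac54d_t^2-5\|e\|^2-2L\|e\|.$$
Average over $U$ and add the two inequalities. This gives $\langle v_t,y_t-\hat x\rangle\ge d_t^2/2-C/Q\ge d_t^2/2-\beta$.

Finally, $\hat x=\mathbf{prox}_{\lambda\psi}(\hat x+\lambda p^*)$, and $I-\mathbf{prox}_{\lambda\psi}$ is nonexpansive. Hence $\|p_t\|\le2L+3/\lambda$, and $\|v_t\|\le3L+3Q^3\le Q^4/2$. ∎

### A.3 Proof of Lemma 4.1

A correlation or gate at level $j$ has gradient at most $C/A_j$ and Hessian at most $C/A_j^2$. Also, $A_j/A_{j-1}\in[1/2,2]$.

(a) If $g_a\in[-B_{j-1},0]$, then $\tilde g_a\in[-D_j,0]$, and (4.1) gives $g\in[-B_j,0]$. Moreover, $2^{-j}B_j\le4+9\sum_{i\ge1}(i+1)^{-2}\le10$. Let $G_j$ and $H_j$ be the suprema of the gradient and Hessian norms at depth $j$. Differentiating (4.1),
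$$G_j\le G_{j-1}+C+CD_j/A_j\le G_{j-1}+C(j+1)^2,$$
$$H_j\le H_{j-1}+C(1+G_{j-1})/A_j+CD_j/A_j^2\le H_{j-1}+C(j+1)^52^{-j}.$$
Summing proves (a).

(b) We use induction on the depth, proving in addition that the $S$-gate of the last key has nonnegative derivative along $d$. For a key $u$ in a level-$j$ block, *moving toward $u$* means taking $d=u-x^b/A_j$ in that block. This direction is feasible and has norm at most $2$. Along it, the correlation $y$ has derivative $(1-y)/A_j$.

At depth $0$, the hypothesis gives $y<3/4$, and we move toward the only key. At depth $j$, it gives $t_1<3/4$. There are four cases.

1. If $t_0\le1/2$ and $K_0<1$, use the direction for $g_0$. Along it $g_0$ has derivative at most $-1/4$ and $K_0$ has nonnegative derivative, so $g$ has derivative at most $-1/4$.
2. If $t_0\ge3/4$ and $K_1<1$, use the direction for $g_1$ in the same way.
3. If $t_0\ge3/4$ and $K_1=1$, move toward the second new key. The derivative of $g$ is $-(1-t_1)\le-1/4$.
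4. Otherwise, either $t_0\le1/2$ and $K_0=1$, or $1/2<t_0<3/4$. Since $\tilde g_1-D_j\le\tilde g_0$,
$$\frac{\partial g}{\partial t_0}\le-A_j(1-S(t_0))K_0-A_jP'(t_0)\le-A_j.$$
Moving toward the first new key gives derivative at most $-(1-t_0)\le-1/4$.

The derivative of $S(t_1)$ is nonnegative in case 3 and zero in the other cases.

(c) The representation follows from (4.1) by induction. The coefficient of $t_a$ contains the factor $K_a$, and every coefficient inherited from $g_1$ acquires the factor $S(t_0)$. This gives the required factor for each key after the first.

The two families of leaf coefficients are multiplied by $1-S(t_0)$ and $S(t_0)$, so they remain nonnegative and sum to one. At level $j$, the sum of their gradient norms grows by at most $C/A_j$, and so stays bounded. The sum of their Hessian norms then grows by at most $C/A_j+C/A_j^2$, which is also summable. ∎
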